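# Orientations with Monotone Connectivity Requirements in Graphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative integer function $r$ on the nonempty subsets of a finite set $V$ is called monotone if its value never increases when the set is enlarged. Such functions describe node-to-area requirements in edge-connectivity augmentation. We ask when an undirected graph or hypergraph on $V$ can be oriented so that every nonempty proper subset $X$ has in-degree at least $r(X)$. We show that this is possible if and only if, for every partition $\mathcal X$ of $V$ into at least two parts, at least $\sum_{X\in\mathcal X}r(X)$ edges meet more than one part. This criterion was previously known under supermodularity assumptions. We also give a criterion for the case where a second monotone requirement is imposed on out-degrees, under the assumption that the in-requirement minus the out-requirement is subadditive. In both cases the orientation can be found in polynomial time if the requirements are given by a list of areas. The problem becomes NP-complete if the subadditivity assumption is dropped, or if some edges are oriented in advance.

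*Key words:* graph orientation, hypergraph, monotone requirement, node-to-area connectivity, partition-connectivity, polynomial time algorithm

## 1 Introduction

When each link of a network can be used in only one direction, the directions must be chosen so that enough connectivity survives. Orientation problems of this kind have been studied alongside connectivity augmentation problems, and largely with the same tools (see [4] for a survey).

Let $G=(V,E)$ be an undirected multigraph. For an orientation $D$ of $G$, let $d_D^-(X)$ and $d_D^+(X)$ be the numbers of arcs entering and leaving $X$. We consider the following problem: given two set-functions $r^-$ and $r^+$, find an orientation $D$ with $d^-_D(X)\ge r^-(X)$ and $d^+_D(X)\ge r^+(X)$ for all $\emptyset\ne X\subset V$. We first recall its main special cases.

In the *$(k,\ell)$-edge-connected orientation problem*, where $k\ge\ell$, we need $k$ arc-disjoint paths from a given root to each vertex and $\ell$ such paths back. Nash-Williams [15] settled the case $k=\ell$. Frank [3] proved in general that an orientation exists if and only if every partition of $V$ into $q\ge2$ parts has at least $k(q-1)+\ell$ edges between its parts.

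If the requirement may vary from vertex to vertex, the problem is much harder. Half of each local edge-connectivity, rounded down, can always be retained [15], but the problem is NP-complete for arbitrary local requirements [10]. Király and Lau [13] gave approximate min-max theorems for a root and a set of terminals. Fukunaga [6] gave bounds for requirements between pairs of vertex sets.

The general exact results rest on the supermodular inequality
$$r(X)+r(Y)\le r(X\cap Y)+r(X\cup Y). \tag{1.1}$$
Let $r=r^-$ be nonnegative with $r(V)=0$, and let $r^+=0$. The function $r$ is *intersecting supermodular* if (1.1) holds whenever $X\cap Y\neq\emptyset$, and *crossing supermodular* if it holds whenever in addition $X\cup Y\ne V$. Frank [3] solved the problem for crossing supermodular functions, and Frank, Király and Király [5] extended this to hypergraphs. In particular, a condition on partitions alone is sufficient if $r$ is intersecting supermodular, or if $r$ is both crossing supermodular and monotone. Here $r$ is *monotone* if $r(X')\ge r(X)$ for all $\emptyset\ne X'\subseteq X$.

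Monotone functions without any supermodularity were studied by Ishii [11] as requirements for edge-connectivity augmentation; see also Grappe and Szigeti [7]. They are equivalent to the node-to-area requirements of [12,14], in which every vertex must be sufficiently connected to each of several vertex sets called *areas*. The augmentation problem is NP-hard [14], but it is polynomially solvable if the value 1 does not occur [11,12].

In this paper, we consider the *edge-connectivity orientation problem with monotone requirements* (MECOP). Its basic case is the following. Each area $W$ holds some information and must be able to send it to any other vertex along $k_W$ arc-disjoint paths. Can one orientation serve all areas? For a single area, we contract $W$ and apply Frank's theorem. For two areas, (1.1) already fails. Indeed, if $V=\{a,b,c,w\}$ and the areas are $\{a,w\}$ and $\{b,w\}$, each with $k_W=1$, then (1.1) reads $1+1\le 1+0$ for $X=\{a,c\}$ and $Y=\{b,c\}$. To our knowledge, the question has not been considered for a general family of areas.

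We show that the partition condition is sufficient for *every* monotone in-requirement, in graphs and in hypergraphs, with no exception for the value 1. This contains both partition theorems quoted above, since a nonnegative intersecting supermodular function with $r(V)=0$ is monotone (apply (1.1) to $X$ and $V-v$ for $v\in X$). Monotone functions, unlike supermodular ones, are closed under taking maxima. Hence any number of such requirements can be imposed at once, for instance those of several matroid-based packings of arborescences [2].

Our main theorem also allows a monotone out-requirement $r^+$, provided that $r^--r^+$ is subadditive. It thereby extends the $(k,\ell)$-orientation theorem from one root to an arbitrary family of areas. If the areas are listed in the input, we obtain a polynomial time algorithm.

In the supermodular case, the feasible fractional orientations form an integral polytope, so that costs and pre-oriented edges can be handled too [4]. For monotone requirements this polytope is not integral, and the problem with pre-oriented edges is NP-complete. Accordingly, our proof does not uncross tight sets. It combines a linear independence argument with arc counting of the kind that Bárász, Becker and Frank [1] used for solid sets in source location.

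The rest of the paper is arranged as follows. Section 2 gives notation and defines MECOP. Section 3 derives a necessary condition and states the main theorem with its corollaries. Section 4 introduces a linear relaxation and the algorithm, whose correctness is proved in Section 5. Section 6 gives the hardness results, and Section 7 concludes.

## 2 Problem Definition

Let $G=(V,E)$ be a hypergraph with $n=|V|\ge2$. Each *edge* is a subset of $V$ with at least two elements, and multiple edges are allowed. We call $G$ a *graph* if all edges have exactly two elements. The symbol $\subset$ denotes proper inclusion, and $\chi_X$ is the characteristic vector of $X$. For a vector $m$ on the vertices, let $m(X)=\sum_{v\in X}m(v)$. Let $i_G(X)$ be the number of edges contained in $X$, and $t_G(X)$ the number of edges meeting $X$. The function $i_G$ is supermodular and $t_G$ is submodular.

We also use hypergraphs with nonnegative edge weights, for which $i_G$ and $t_G$ denote total weights. Unless stated otherwise, all weights are 1.

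An *arc* is a pair $(e,v)$ with $v\in e\in E$, and $v$ is its *head*. The arc *enters* $X$ if $v\in X$ and $e\not\subseteq X$. It *leaves* $X$ if $v\notin X$ and $e\cap X\ne\emptyset$. An *orientation* chooses one arc for each edge. For graphs these are the usual notions.

A *fractional orientation* $z$ distributes the weight of each edge nonnegatively among its arcs. Let $d_z^-(X)$ and $d^+_z(X)$ be the total weights of the arcs entering and leaving $X$. For the *in-degree vector* $m(v)=d^-_z(\{v\})$, we have
$$d_z^-(X)=m(X)-i_G(X),\qquad d_z^+(X)=t_G(X)-m(X). \tag{2.1}$$
Thus $d_z^-$ is submodular. An arc leaves a set exactly when it enters the complement. Applying submodularity to $X$ and the complement of $Y$ therefore gives
$$d_z^-(X)+d_z^+(Y)\ \ge\ d_z^-(X-Y)+d_z^+(Y-X). \tag{2.2}$$

The next lemma is well known (see [9] for graphs and [5] for hypergraphs). It is the supply-demand theorem for the bipartite incidence graph of $G$.

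**Lemma 1** *A vector $m$ is the in-degree vector of a fractional orientation of a weighted hypergraph $G$ if and only if $m(V)=i_G(V)$ and $m(X)\ge i_G(X)$ for all $X\subseteq V$. If moreover all weights are 1 and $m$ is integral, then an orientation with in-degree vector $m$ exists and can be found by one maximum flow computation.* $\square$

A *requirement function* is a nonnegative integer function $r$ on the nonempty subsets of $V$ with $r(V)=0$. A (fractional) orientation $z$ *covers* a pair $(r^-,r^+)$ if $d_z^-(X)\ge r^-(X)$ and $d^+_z(X)\ge r^+(X)$ for all $\emptyset\neq X\subseteq V$.

**Problem 2** (Edge-connectivity orientation problem with monotone requirements, MECOP)

Input: *A hypergraph $G=(V,E)$ and monotone requirement functions $r^-$ and $r^+$.*

Output: *An orientation of $G$ covering $(r^-,r^+)$, or the answer that none exists.* $\square$

An instance is in *area form* if it is given by a list $\mathcal W$ of nonempty subsets of $V$ and nonnegative integers $k_W,\ell_W$ for $W\in\mathcal W$, with
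$$r^-(X)=\max\{k_W\mid W\cap X=\emptyset\},\qquad r^+(X)=\max\{\ell_W\mid W\cap X=\emptyset\}, \tag{2.3}$$
where $\max\emptyset=0$. For a graph, Menger's theorem shows that we then ask for $k_W$ arc-disjoint paths from $W$ to each $v\notin W$, and for $\ell_W$ arc-disjoint paths from $v$ to $W$. As observed in [11], every monotone requirement has an area form, but it may need exponentially many areas.

We call $g=r^--r^+$ the *gap*, and say that it is *subadditive* if
$$g(X\cup Y)\le g(X)+g(Y)\quad\text{for all nonempty }X,Y\subseteq V. \tag{2.4}$$
Taking $X=Y$ shows that (2.4) implies $g\ge0$.

**Lemma 3** *The gap is subadditive in each of the following cases.*

(i) *$r^+=0$, or more generally, $g$ is nonnegative and monotone.*

(ii) *The instance is in area form, and for some $\delta\ge 0$ every area satisfies $\delta\le k_W-\ell_W\le2\delta$.*

PROOF. Case (i) is immediate. In case (ii), $g(X)=0$ if $X$ meets all areas. Otherwise, let $W$ and $W'$ attain the first and the second maximum in (2.3). Then
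$$\delta\le k_{W'}-\ell_{W'}\le g(X)\le k_W-\ell_W\le 2\delta.$$
If $X\cup Y$ misses some area, then so do $X$ and $Y$, and (2.4) follows. $\square$

## 3 Necessary Condition for Feasibility

A *subpartition* of $V$ is a nonempty family $\mathcal X$ of pairwise disjoint nonempty subsets of $V$. We write $\bigcup\mathcal X$ for their union, and let
$$e_G(\mathcal X)=t_G\big(\textstyle\bigcup\mathcal X\big)-\displaystyle\sum_{X\in\mathcal X}i_G(X).$$
This is the number of edges which meet some member of $\mathcal X$ and are contained in none. By (2.1), every fractional orientation $z$ satisfies
$$\sum_{X\in\mathcal X}d_z^-(X)+d_z^+\big(\textstyle\bigcup\mathcal X\big)=e_G(\mathcal X). \tag{3.1}$$
This gives the following necessary condition.

**Remark 4** *If some fractional orientation of $G$ covers $(r^-,r^+)$, then*
$$e_G(\mathcal X)\ \ge\ \sum_{X\in\mathcal X}r^-(X)+r^+\big(\textstyle\bigcup\mathcal X\big)\quad\text{for every subpartition }\mathcal X\text{ of }V. \tag{3.2}$$

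Condition (3.2) is not always sufficient, even if $r^-\ge r^+$. Let $V=\{a,b,c,w\}$, and let $G$ have three edges $ac$, three edges $bc$, and single edges $ab$, $aw$, $bw$. Let $r^-(\{c\})=4$, and let $r^-=2$ on the other nonempty subsets of $\{a,b,c\}$. Let $r^+=2$ on the nonempty subsets of $\{a,c\}$ and of $\{b,c\}$. All other values are 0.

To check (3.2), we may discard a member containing $w$. Up to the symmetry between $a$ and $b$, the remaining subpartitions are as follows.

| $\mathcal X$ | $a$ | $c$ | $ab$ | $a,b$ | $ac$ | $a,c$ | $abc$ | $a,bc$ | $ab,c$ | $a,b,c$ |
|---|---|---|---|---|---|---|---|---|---|---|
| left side | 5 | 6 | 8 | 9 | 5 | 8 | 2 | 6 | 8 | 9 |
| right side | 4 | 6 | 2 | 4 | 4 | 8 | 2 | 4 | 6 | 8 |

Thus (3.2) holds. However, a feasible orientation $D$ must direct both edges at $w$ away from $w$. Then
$$d_D^+(\{a,c\})+d_D^+(\{b,c\})=d_D^+(\{c\})+1\le3,$$
whereas 4 is required.

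In this example $g(\{a,b,c\})=2$ and $g(\{a,c\})=g(\{b,c\})=0$, so (2.4) fails. Our main result is that there is no such example under (2.4).

**Theorem 5** *Let $G=(V,E)$ be a hypergraph, and let $r^-$ and $r^+$ be monotone requirement functions whose gap is subadditive. Then $G$ has an orientation covering $(r^-,r^+)$ if and only if* (3.2) *holds. For such instances in area form, MECOP can be solved in polynomial time.*

If $r^+=0$, then (2.4) holds by Lemma 3. Moreover, adding the set $V-\bigcup\mathcal X$, if nonempty, to $\mathcal X$ does not change $e_G(\mathcal X)$. Hence only partitions are needed.

**Corollary 6** *Let $r$ be any monotone requirement function. A hypergraph $G$ has an orientation $D$ with $d_D^-(X)\ge r(X)$ for all $\emptyset\ne X\subset V$ if and only if $e_G(\mathcal X)\ge\sum_{X\in\mathcal X}r(X)$ for every partition $\mathcal X$ of $V$.* $\square$

For $\emptyset\ne W\subset V$ and a fractional orientation $z$, let
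$$\lambda_z(W)=\min\{d^-_z(X)\mid\emptyset\ne X\subseteq V-W\}.$$
In a graph, this is the largest amount of flow that $W$ can send to whichever vertex is chosen outside it. All these $2^n-2$ values can be retained at once, up to rounding down.

**Corollary 7** *For every fractional orientation $z$ of a hypergraph $G$, there is an orientation $D$ with $\lambda_D(W)\ge\lfloor\lambda_z(W)\rfloor$ for all $\emptyset\ne W\subset V$.*

PROOF. Let $r(X)=\lfloor\lambda_z(V-X)\rfloor$ for $\emptyset\ne X\subset V$, and $r(V)=0$. Then $r$ is monotone and $z$ covers $(r,0)$. By Remark 4 and Theorem 5, some orientation $D$ covers $(r,0)$. Every nonempty $X\subseteq V-W$ then satisfies $d^-_D(X)\ge r(X)\ge r(V-W)$. $\square$

We also obtain a min-max formula for infeasible instances. It is a counterpart of the formula for the size of a critical extension in [11].

**Corollary 8** *Let $r$ be a monotone requirement function. The minimum number of arcs from a new vertex to $V$ which, together with a suitable orientation of $G$, give every $\emptyset\neq X\subset V$ in-degree at least $r(X)$ is*
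$$\max\Big\{\sum_{X\in\mathcal X}r(X)-e_G(\mathcal X)\ \Big|\ \mathcal X\text{ is a partition of }V\Big\}.$$

PROOF. An arc from the new vertex to $v$ enters the same proper subsets of $V$ as the arc $(V,v)$. Hence $\gamma$ arcs suffice if and only if $G$ together with $\gamma$ copies of the edge $V$ has an orientation covering $(r,0)$. These copies increase $e_G(\mathcal X)$ by $\gamma$ for every partition other than $\{V\}$, and $\{V\}$ contributes 0 to the maximum. Now apply Corollary 6. $\square$

## 4 Extensions and Algorithm

### 4.1 Extensions

As in the augmentation problem, we measure infeasibility by joining a new vertex $s$ to $G$. For a real $\theta\ge0$, the *$\theta$-extension* $G_\theta$ is obtained from $G$ by adding $s$ and an edge $\{s,v\}$ of weight $\theta$ for every $v\in V$.

For nonnegative real functions $\rho^-,\rho^+$ on the nonempty subsets of $V$, consider the following system in $m\in\mathbb R^V$ and $\theta\geq 0$:
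$$m(X)-i_G(X)\ge\rho^-(X),\qquad t_G(X)+\theta|X|-m(X)\ge\rho^+(X)\qquad(\emptyset\ne X\subseteq V). \tag{4.1}$$
It has a solution, since we can first take $m$ large and then $\theta$ large. Being a linear system, it has a solution with minimum $\theta$.

**Lemma 9** *If $(m,\theta)$ satisfies* (4.1), *then $G_\theta$ has a fractional orientation $z$ such that, for all $\emptyset\ne X\subseteq V$, the two left-hand sides in* (4.1) *equal $d_z^-(X)$ and $d^+_z(X)$.*

PROOF. Set $m(s)=|E|+\theta n-m(V)$, so that $m(V\cup\{s\})$ is the total weight of $G_\theta$. For $X\subseteq V$, we have $m(X)\ge i_G(X)=i_{G_\theta}(X)$. Its complement $Y=(V-X)\cup\{s\}$ satisfies
$$m(Y)-i_{G_\theta}(Y)=t_G(X)+\theta|X|-m(X)\ge0.$$
The lemma follows from Lemma 1 and (2.1). $\square$

### 4.2 Fractional solutions and integrality

Let $P(r^-,r^+)$ be the set of vectors $m$ which satisfy (4.1) with $\theta=0$, $\rho^-=r^-$ and $\rho^+=r^+$. The inequalities for $X=V$ force $m(V)=|E|$. By Lemma 1 and (2.1), $P(r^-,r^+)$ is thus the polytope of in-degree vectors of the fractional orientations of $G$ covering $(r^-,r^+)$. Its integer points are the in-degree vectors of the feasible orientations.

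The next two theorems are proved in Section 5. In both, $r^-$ and $r^+$ are monotone requirement functions with a subadditive gap.

**Theorem 10** *If* (3.2) *holds, then $P(r^-,r^+)\ne\emptyset$.*

**Theorem 11** *If $P(r^-,r^+)\neq\emptyset$, then for every ordering of $V$, its lexicographically largest point is integral.*

They lead to the following algorithm.

**Algorithm M-ORIENT**

**Input:** A hypergraph $G$ and monotone requirement functions $r^-,r^+$ satisfying (2.4).

**Output:** An orientation covering $(r^-,r^+)$, if one exists.

**Step 1:** If $P(r^-,r^+)=\emptyset$, report infeasibility and halt. Otherwise fix an ordering of $V$ and find the lexicographically largest point $m$ of $P(r^-,r^+)$.

**Step 2:** Output an orientation with in-degree vector $m$, found by Lemma 1. $\square$

Remark 4 and Theorems 10 and 11 give the characterization in Theorem 5 and the correctness of the algorithm. The running time is treated in Section 5.3.

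## 5 Correctness of algorithm M-ORIENT

We begin with four lemmas on tight sets. In these lemmas, $z$ is a fractional orientation of some $G_\theta$, and we write $d^-,d^+$ for $d_z^-,d_z^+$. We are given real functions $\rho^-,\rho^+$ on the nonempty subsets of $V$ with the following properties.

(A1) Both are *strictly monotone*, that is, $\rho^\pm(X')>\rho^\pm(X)$ for $\emptyset\ne X'\subset X\subseteq V$.

(A2) The gap $g=\rho^--\rho^+$ satisfies (2.4).

(A3) $d^-(X)\ge\rho^-(X)$ and $d^+(X)\ge\rho^+(X)$ for all $\emptyset\ne X\subseteq V$.

A nonempty set $X\subseteq V$ is *in-tight* if $d^-(X)=\rho^-(X)$, and *out-tight* if $d^+(X)=\rho^+(X)$. Such sets are in-solid and out-solid, respectively, in the sense of [1], and the first lemma is the corresponding observation made there.

**Lemma 12** *An in-tight set $A$ and an out-tight set $B$ are disjoint, or one contains the other.*

PROOF. Otherwise $\emptyset\ne A-B\subset A$ and $\emptyset\ne B-A\subset B$. By (A1) and (A3), we have $d^-(A-B)>d^-(A)$ and $d^+(B-A)>d^+(B)$. This contradicts (2.2). $\square$

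The next lemma takes the place of uncrossing.

**Lemma 13** *Let $\emptyset\neq B\subseteq V$. If $\chi_B$ is a nonnegative combination of characteristic vectors of in-tight sets, then $B$ has a partition into in-tight sets.*

PROOF. By Carathéodory's theorem, we can write $\chi_B=\sum_{j=1}^q y_j\chi_{A_j}$, where each $A_j$ is in-tight, each $y_j$ is positive, and the vectors $\chi_{A_j}$ are linearly independent. We show that the sets $A_j$ are pairwise disjoint.

For $v\in B$, let $J(v)=\{j\mid v\in A_j\}$ and $I(v)=\bigcap_{j\in J(v)}A_j$. If $u\in I(v)$, then $J(v)\subseteq J(u)$. Both index sets have total $y$-value 1, so $J(u)=J(v)$. Hence $I(v)$ and $I(v')$ are disjoint whenever $J(v)\ne J(v')$.

The matrix with rows $\chi_{A_1},\dots,\chi_{A_q}$ has a nonsingular $q\times q$ submatrix. A nonzero term of its determinant gives vertices $v_1,\dots,v_q$ with $v_j\in A_j$. Their columns are distinct, so the sets $I_j=I(v_j)\subseteq A_j$ are nonempty and pairwise disjoint.

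An arc has one head, so it enters at most one $I_j$. Since $I_j$ is an intersection of some of $A_1,\dots,A_q$, an arc entering $I_j$ enters at least one of these sets. Therefore
$$\sum_{j=1}^q\rho^-(I_j)\le\sum_{j=1}^q d^-(I_j)\le\sum_{j=1}^q d^-(A_j)=\sum_{j=1}^q\rho^-(A_j).$$
By (A1), $I_j=A_j$ for every $j$. $\square$

The subadditivity of the gap enters through the following lemma.

**Lemma 14** *Assume that no set is both in-tight and out-tight. If a nonempty set $C$ is the intersection of one or more in-tight sets, then $C$ is not a union of out-tight sets.*

PROOF. We first show that
$$d^-(C)-d^+(C)\le g(C). \tag{5.1}$$
Write $C=A_1\cap\dots\cap A_q$ with in-tight sets $A_j$ and $q\geq 1$ minimum. If $q=1$, then (5.1) follows from (A3).

Let $q\ge2$, and put $Z_j=\big(\bigcap_{h\ne j}A_h\big)-A_j$. The sets $Z_1,\dots,Z_q,C$ are nonempty and pairwise disjoint. We claim that
$$\sum_{j=1}^q d^-(Z_j)+d^-(C)\le\sum_{j=1}^q d^-(A_j)+d^+(C). \tag{5.2}$$
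Each arc is counted at most once on the left. An arc entering $C$ enters some $A_j$. Suppose that $(e,v)$ enters $Z_j$, and take $u\in e-Z_j$. If $u\in C$, the arc leaves $C$. Otherwise $u\notin Z_j\cup C=\bigcap_{h\ne j}A_h$, and the arc enters some $A_h$. This proves (5.2).

With indices taken modulo $q$, we have $Z_j\subseteq A_{j+1}$, and hence $d^-(Z_j)\ge\rho^-(A_{j+1})=d^-(A_{j+1})$. Thus (5.2) gives $d^-(C)-d^+(C)\le0\le g(C)$, which proves (5.1).

Now assume that $C=B_1\cup\dots\cup B_p$ with out-tight sets $B_j$ and $p$ minimum. The sets $Y_j=B_j-\bigcup_{h\ne j}B_h$ are nonempty and pairwise disjoint. We claim that
$$\sum_{j=1}^p d^-(Y_j)+d^+(C)\le d^-(C)+\sum_{j=1}^p d^+(B_j). \tag{5.3}$$
Again each arc is counted at most once on the left, because an arc leaving $C$ has its head outside $C$. An arc leaving $C$ leaves some $B_j$. Suppose that $(e,v)$ enters $Y_j$, and take $u\in e-Y_j$. If $u\notin C$, the arc enters $C$. Otherwise $u\in B_h$ for some $h\ne j$, and the arc leaves $B_h$. This proves (5.3).

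We have $d^-(Y_j)>\rho^-(B_j)$ for each $j$. If $Y_j\subset B_j$, this follows from (A1) and (A3). If $Y_j=B_j$, it holds because $B_j$ is not in-tight. Hence (5.3) and (A2) give
$$d^-(C)-d^+(C)>\sum_{j=1}^p\big(\rho^-(B_j)-\rho^+(B_j)\big)=\sum_{j=1}^p g(B_j)\ge g(C),$$
which contradicts (5.1). $\square$

**Lemma 15** *Let $\mathcal A$ be a nonempty family of in-tight sets and $\mathcal B$ a nonempty family of out-tight sets. Assume that*
$$\sum_{A\in\mathcal A}\alpha_A\chi_A=\sum_{B\in\mathcal B}\beta_B\chi_B \tag{5.4}$$
*for some positive coefficients $\alpha_A,\beta_B$. Then some out-tight set has a partition into one or more in-tight sets.*

PROOF. We may assume that no set is both in-tight and out-tight, since such a set would prove the lemma. Let $f$ be the vector in (5.4), and let $B$ be an inclusionwise minimal member of $\mathcal B$. Put $\mathcal A'=\{A\in\mathcal A\mid A\subseteq B\}$. By Lemma 12, every member of $\mathcal A-\mathcal A'$ that meets $B$ contains $B$.

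**Claim 16** *Every vertex of $B$ lies in a member of $\mathcal A'$.*

PROOF. Suppose that $u\in B$ does not. Since $f(u)>0$, some member of $\mathcal A$ contains $u$. Let $C$ be the intersection of all such members. Each of them contains $B$, so $B\subseteq C$. By Lemma 14, some $v\in C$ lies in no out-tight subset of $C$. In particular, $v\notin B$.

Every member of $\mathcal A$ containing $u$ contains $v$. The left side of (5.4) thus gives $f(v)\ge f(u)$.

Let $B'\in\mathcal B$ contain $v$. Then $B'\not\subseteq C$, so $B'\not\subseteq A$ for some $A\in\mathcal A$ with $u\in A$. Since $v\in A\cap B'$, Lemma 12 gives $A\subseteq B'$, and hence $u\in B'$. Thus every member of $\mathcal B$ containing $v$ contains $u$, while $B$ contains $u$ but not $v$. The right side of (5.4) gives $f(v)\le f(u)-\beta_B$, a contradiction. $\square$

Let $f'=\sum_{A\in\mathcal A'}\alpha_A\chi_A$. It is positive on $B$ by Claim 16, and $f-f'$ is constant on $B$.

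Consider $A\in\mathcal A'$. By the minimality of $B$, no member of $\mathcal B$ is a proper subset of $A$. By Lemma 12, each member of $\mathcal B$ therefore contains $A$ or is disjoint from it. Hence $f$ is constant on $A$, and so $f'$ has a constant value $c_A>0$ on $A$. For every $u\in B$, we obtain
$$\sum_{A\in\mathcal A':\,u\in A}\frac{\alpha_A}{c_A}=\frac1{f'(u)}\sum_{A\in\mathcal A':\,u\in A}\alpha_A=1.$$
Thus $\chi_B=\sum_{A\in\mathcal A'}(\alpha_A/c_A)\chi_A$, and Lemma 13 gives the partition. $\square$

### 5.1 Proof of Theorem 10

For $\varepsilon\ge0$, let
$$\rho^-(X)=r^-(X)+\varepsilon(n-|X|),\qquad\rho^+(X)=r^+(X)+\varepsilon(n-|X|),$$
and let $\theta_\varepsilon$ be the minimum of $\theta\geq 0$ over the solutions of (4.1). We have to show that $\theta_0=0$. Since $\theta_0\le\theta_\varepsilon$, it suffices to prove that
$$\theta_\varepsilon\le\varepsilon n(n+1)\quad\text{for every }\varepsilon>0. \tag{5.5}$$

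Fix $\varepsilon>0$ and assume that $\theta_\varepsilon>0$. Take a solution $(m,\theta_\varepsilon)$ of (4.1) and the fractional orientation given by Lemma 9. Properties (A1)–(A3) hold, because the perturbation does not change the gap. The in-tight and out-tight sets correspond to the inequalities of (4.1) that hold with equality.

Suppose that some $\Delta\in\mathbb R^V$ satisfies $\Delta(A)>0$ for all in-tight $A$ and $\Delta(B)<0$ for all out-tight $B$. For a small $\eta>0$, the pair $(m+\eta\Delta,\theta_\varepsilon)$ satisfies all inequalities of (4.1) strictly. Then $\theta$ can be decreased, a contradiction.

Hence no such $\Delta$ exists. By Gordan's theorem of the alternative, some nontrivial nonnegative combination of the vectors $\chi_A$ ($A$ in-tight) and $-\chi_B$ ($B$ out-tight) is zero. Tight sets are nonempty, so vectors of both kinds occur, and we have a relation (5.4).

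By Lemma 15, some out-tight set $B$ has a partition $\mathcal X$ into in-tight sets. Adding the corresponding equalities in (4.1) and using (3.2), we get
$$e_G(\mathcal X)+\theta_\varepsilon|B|=\sum_{X\in\mathcal X}\rho^-(X)+\rho^+(B)\le e_G(\mathcal X)+\varepsilon n(|\mathcal X|+1).$$
This implies (5.5). $\square$

### 5.2 Proof of Theorem 11

We raise the in-requirements of the singletons one by one as far as (3.2) permits. This keeps us within the class of functions under consideration. Indeed, increasing $r^-(\{v\})$ preserves monotonicity. It also preserves (2.4), since $g(\{v\})$ occurs on the left of (2.4) only when $X=Y=\{v\}$.

Let $v_1,\dots,v_n$ be the ordering. Put $P_0=P(r^-,r^+)$, and let $P_j$ be the set of points of $P_{j-1}$ that maximize $m(v_j)$. We show by induction that this maximum is an integer, and that $P_j=P(r_j,r^+)$ for a monotone requirement function $r_j$ such that $r_j-r^+$ is subadditive. We start with $r_0=r^-$.

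Since $P_{j-1}\ne\emptyset$, Remark 4 shows that $(r_{j-1},r^+)$ satisfies (3.2). Let $\sigma$ be the least slack in (3.2) among the subpartitions that have $\{v_j\}$ as a member, and let $\mathcal X$ attain it. Then $\sigma$ is a nonnegative integer. Put $K=r_{j-1}(\{v_j\})+\sigma$. Applying (3.1) to $\mathcal X$ shows that
$$m(v_j)\le K\quad\text{for all }m\in P_{j-1}. \tag{5.6}$$

Let $r_j$ be obtained from $r_{j-1}$ by changing the value at $\{v_j\}$ to $K$. By the choice of $\sigma$, the pair $(r_j,r^+)$ satisfies (3.2). Theorem 10 shows that
$$P(r_j,r^+)=\{m\in P_{j-1}\mid m(v_j)\ge K\}$$
is nonempty. By (5.6), the maximum of $m(v_j)$ over $P_{j-1}$ is the integer $K$, and $P_j=P(r_j,r^+)$.

This completes the induction. The single point of $P_n$ is therefore integral. $\square$

### 5.3 Step 1

Let the instance be in area form. A vector $m$ lies in $P(r^-,r^+)$ if and only if the following two conditions hold.

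(a) The functions $m(X)-i_G(X)$ and $t_G(X)-m(X)$ are nonnegative for all $X\subseteq V$.

(b) For each $W\in\mathcal W$ and each $v\notin W$, their minima over the sets $X$ with $v\in X\subseteq V-W$ are at least $k_W$ and $\ell_W$, respectively.

Both functions are submodular. Hence we can test membership, and find a violated inequality if there is one, by $O(n(|\mathcal W|+1))$ submodular function minimizations. By the polynomial equivalence of separation and optimization [8], we can decide whether the polytope is empty and maximize a linear function over it in polynomial time.

Step 1 consists of $n$ such maximizations, each with the earlier coordinates fixed. Step 2 is one maximum flow computation. This completes the proof of Theorem 5. $\square$

## 6 Hardness Results

Unless P = NP, the algorithm of Theorem 5 extends neither to arbitrary gaps nor to partly oriented graphs.

**Theorem 17** *The following problems are NP-complete for graphs with requirements in area form.*

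(i) *Deciding whether an instance of MECOP is feasible, when* (2.4) *is not assumed.*

(ii) *Deciding whether a given orientation of some of the edges extends to a feasible orientation, even if $k_W=4$ and $\ell_W=0$ for all areas.*

PROOF. Both problems are in NP, since an orientation can be checked by maximum flow computations.

(i) We reduce from HITTING SET. We are given a family $\mathcal S$ of nonempty proper subsets of a set $U$ and an integer $\kappa\le|U|$, and ask whether some set of at most $\kappa$ elements meets all members of $\mathcal S$. Join a new vertex $c$ to each $u\in U$ by two edges. Each $S\in\mathcal S$ is an area with $(k_S,\ell_S)=(0,1)$, and $U$ is an area with $(k_U,\ell_U)=(2|U|-\kappa,0)$.

In a feasible orientation, at most $\kappa$ arcs leave $c$. Each $S\in\mathcal S$ is entered by an arc, which must come from $c$. Hence the heads of the arcs leaving $c$ form a hitting set.

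Conversely, let $H$ be a hitting set with $|H|\le\kappa$. Direct one edge from $c$ to each vertex of $H$, and all other edges toward $c$. The in-degree of $c$ is then at least $2|U|-\kappa$, and every vertex reaches every $S\in\mathcal S$.

(ii) We reduce from 3-SAT with three distinct variables in each clause. Take a vertex $c$ and one vertex for each literal. For each literal $u$, add one pre-oriented edge from $u$ to $c$ and four from $c$ to $u$. Join each pair of complementary literals by one undirected edge. Each clause, regarded as a set $W$ of three vertices, is an area with $k_W=4$.

Call a literal true if its undirected edge is directed away from it. The in-degree of $V-W$ is 3 plus the number of true literals in $W$. Thus a feasible orientation gives a satisfying assignment.

Conversely, suppose that each clause $W$ has a true literal $u$. The three arcs from $W$ to $c$ and the path $u\to\bar u\to c$ are arc-disjoint. Hence every $X\subseteq V-W$ containing $c$ has in-degree at least 4. Every nonempty set not containing $c$ receives at least four arcs from $c$. $\square$

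In the construction for (ii), dividing each undirected edge equally between its two directions gives a feasible fractional orientation, whether or not the formula is satisfiable. An unsatisfiable formula thus yields a nonempty face, without integer points, of the polytope of feasible fractional orientations. Part (ii) also implies that finding a feasible orientation of minimum cost is NP-hard.

Ishii's augmentation algorithm [11] needs only an oracle for the values of the requirement. For orientations, an oracle is not enough.

**Theorem 18** *Every deterministic algorithm that decides the feasibility of MECOP, given a value oracle for $r^-$, makes at least $2^{n-1}-2$ queries in the worst case. This holds even if $G$ is a graph and $r^+=0$.*

PROOF. Let $V=U\cup\{c\}$ with $|U|=N=n-1$, and join $c$ to each $u\in U$ by $N+1$ edges. Let $r^-(X)=N$ for $\emptyset\ne X\subseteq U$, and let $r^-(S\cup\{c\})=N-|S|$ for $S\subseteq U$. This function is monotone. It is covered by directing exactly one edge from each $u\in U$ toward $c$.

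For any $\emptyset\ne S\subset U$, increasing the value at $S\cup\{c\}$ by one preserves monotonicity. It makes the instance infeasible, because each $u\in U$ can send at most one arc to $c$. Hence the algorithm must query all $2^N-2$ such sets before it accepts the original instance. $\square$

## 7 Concluding Remarks

We have shown that a graph or hypergraph can be oriented to meet a monotone in-requirement exactly when the partition condition holds. A monotone out-requirement can be added if the gap is subadditive, and such instances are polynomially solvable in area form.

Our algorithm relies on linear programming, and a combinatorial one would be of interest. Corollary 7 involves exponentially many areas, so we have proved only that its orientation exists. Whether it can be computed from $z$ in polynomial time remains open. We also do not know the complexity of MECOP in area form when $r^-\ge r^+$ but the gap is not subadditive.
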